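\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\IRW}{IRW}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Differentially private release of the entire simplicial depth function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much more it costs to publish a whole sample depth function under differential privacy than to publish its value at one point. For simplicial depth, in every fixed dimension, the extra cost is only polylogarithmic. For arbitrary data on a public set of $N$ points, we give an $(\epsilon,\delta)$-differentially private mechanism whose error, uniformly over $\re^d$, is $1/(n\epsilon)$ times a power of $\log(nN/\delta)$. It runs in time polynomial in $n$ and $N$. For $d\ge2$, this error is polynomially smaller than the best possible error for halfspace counts. The mechanism applies to a general class of U-statistics. It linearizes the statistic along a secant through two private estimates of the distribution, the second of which is trained to cancel the remainder left by the first. Integrated rank-weighted depth admits the same rate. Halfspace depth does not: already in the plane, it requires error of order $(n\epsilon)^{-3/4}$.
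\end{abstract}
\begin{center}\small\textbf{\textit{Keywords---}} Differential privacy, Depth function, Simplicial depth, U-statistic\end{center}

\section{Introduction}
A data holder who publishes under differential privacy has a fixed budget, and each new statistic uses some of it. It is therefore attractive to publish, once, an object from which many analyses can be carried out. In multivariate nonparametric statistics, the sample depth function is such an object. It determines central regions, and it lets anyone rank, classify or flag new observations \citep{LPS}.

\citet{RC} observed that halfspace, integrated rank-weighted (IRW) and simplicial depth all have global sensitivity of order $1/n$. One depth value can thus be released with error of order $1/(n\epsilon)$. By composition, the error for many values grows like the square root of their number. Their mechanism for the $n$ sample depth values adds noise of constant order to each, which they attribute to the amount of information that a depth function carries; see also \citet{RJC}.

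General methods do better than composition. For fixed $\epsilon$, and ignoring logarithms, polynomially many queries of sensitivity $O(1/n)$ can be answered with error $n^{-1/2}$ \citep{DRV}. One can also compute depth from a private estimate of the distribution, and bound the error by that of the underlying counts in halfspaces or cones. However, private halfspace counts have worst case error at least of order $n^{-1/2-1/(2d)}$ \citep{MN}. None of these arguments distinguishes between the three depths, and none comes close to $1/n$ when $d\ge2$. We ask: \emph{for which depths can the whole function be released about as accurately as a single value?} Our contributions are the following.
\begin{itemize}
\item We release the simplicial depth function with uniform error $1/(n\epsilon)$, up to logarithmic factors, in every fixed dimension (Theorem \ref{thm:sd}). The data lie in a public finite set and are otherwise arbitrary. The rate extends to samples from continuous distributions (Corollary \ref{cor:cont}).
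\item We obtain this from a general mechanism for releasing many U-statistics at once, with error governed by the factorization norms of two-dimensional slices of the kernels (Theorem \ref{thm:general}).
\item We show that IRW depth admits the same rate (Theorem \ref{thm:irw}) and that bivariate halfspace depth does not (Theorem \ref{thm:hd}). Depths with the same order of sensitivity can therefore have polynomially different costs of privacy.
\end{itemize}

Earlier work on private depth has concentrated on medians, deep points and halfspace depth regions \citep{BMNS,GS,RJC}. \citet{HY} obtain logarithmic error for range counts by allowing points near the boundary of a range to be miscounted; we use no such relaxation. The closest work in technique concerns a single U-statistic. \citet{CLPS} exploit the small local sensitivity of degenerate U-statistics. \citet{GKKMS} use factorizations and a rough pilot estimate for one quadratic form in the local model. Our mechanism has ingredients of both kinds, and it is related to the classical one-step correction of a pilot estimator \citep{vdV}. It also uses private multiplicative weights \citep{HR,HLM} and the dyadic decomposition of \citet{DNPR} and \citet{CSS}. To our knowledge, the secant construction and the rate for simplicial depth are new.

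\section{Differential Privacy}
The data $\mathbb{X}_n=(X_1,\dots,X_n)$ take values in a public set $\cX\subset\re^d$ of $N\ge2$ points, such as a fine grid, and $F_n$ is their empirical measure. Two datasets are adjacent if they differ in one observation. Throughout,
$$n\ge d+1,\qquad 0<\epsilon\le1,\qquad 0<\delta\le 1/10,\qquad L=\log(nN/\delta).$$
Unless stated otherwise, the constants $c,C>0$ depend only on $d$ and may change from line to line. Running times count operations on real numbers.

\begin{definition}
A mechanism $\widetilde T$ is $(\epsilon,\delta)$-differentially private if, for all adjacent $\mathbb{X}_n,\mathbb{Y}_n$ and all measurable $E$,
\begin{equation}\label{eq:dp}
\Pr(\widetilde T(\mathbb{X}_n)\in E)\le e^{\epsilon}\Pr(\widetilde T(\mathbb{Y}_n)\in E)+\delta .
\end{equation}
\end{definition}

We keep track of privacy as in \citet{BS}. For a given pair of datasets, a mechanism has \emph{cost} $\rho$ if the R\'enyi divergence of each order $a>1$ between its two output laws is at most $a\rho$. We use four facts from that paper, each of which holds for one pair at a time.
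\begin{enumerate}
\item Costs add under adaptive composition and do not increase under post-processing.
\item If the likelihood ratio lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$, the cost is $\epsilon_0^2/2$.
\item Adding $\mathcal N(0,\sigma^2I)$ noise to vectors at Euclidean distance at most $\Delta$ has cost $\Delta^2/(2\sigma^2)$.
\item Cost $\rho$ implies \eqref{eq:dp} with parameters $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$, for every $\delta'\in(0,1)$.
\end{enumerate}
From now on, put
\begin{equation}\label{eq:rho}
\rho=\frac{\epsilon^2}{100\log(3/\delta)},\qquad m=n\sqrt{\rho}.
\end{equation}
By the fourth fact, cost $3\rho$ implies \eqref{eq:dp} with parameters $(\epsilon/2,\delta/3)$.

\begin{mech}[\citealp{MT}]\label{mech:exp}
Given data dependent scores $(s_j)_{j\in J}$ and parameters $\Delta,\rho'$, draw $j\in J$ with probability proportional to $\exp(s_j\sqrt{\rho'/2}/\Delta)$.
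\end{mech}
This has cost $\rho'$ for any pair of datasets whose scores differ by at most $\Delta$. With probability at least $1-\gamma$, the selected score is within $\Delta\sqrt{2/\rho'}\log(|J|/\gamma)$ of the largest one.

The factorization norm $\gamma_2(A)$ of a matrix $A$ is the least $\Gamma$ for which $A(i,y)=\langle a_i,b_y\rangle$ with Euclidean vectors satisfying $\norm{a_i}\le\Gamma$ and $\norm{b_y}\le1$. It is subadditive, by concatenating rescaled vectors. It is submultiplicative under entrywise products, by taking tensor products.

\begin{mech}[see \citealp{NTZ,ENU}]\label{mech:fact}
Given such a factorization of a public matrix $A$ with columns indexed by $\cX$, and a parameter $\rho'$, draw a standard Gaussian vector $Z$ and output, for every $i$,
$$\int A(i,y)\,dF_n(y)+\frac{\sqrt{2/\rho'}}{n}\langle a_i,Z\rangle .$$
\end{mech}
This has cost $\rho'$ for all adjacent pairs. Each error is centered Gaussian with standard deviation at most $\Gamma\sqrt{2/\rho'}/n$.

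For lower bounds, suppose that $\delta\le\epsilon/10$ and that two datasets differ in at most $\lfloor1/\epsilon\rfloor$ observations. Iterating \eqref{eq:dp} shows that their output laws $P,P'$ satisfy it with parameters $(1,(e-1)/10)$, in both directions. Applying this to an event and its complement gives
\begin{equation}\label{eq:tv}
\sup_E|P(E)-P'(E)|\le\frac{e-1+2(e-1)/10}{e+1}<\frac35 .
\end{equation}

\section{Data Depth}
We consider the three depths of low global sensitivity studied by \citet{RC}.

\begin{definition}[Halfspace depth, \citealp{Tukey}]
$\HD(x;F_n)$ is the least $F_n$-mass of a closed halfspace containing $x$.
\end{definition}

\begin{definition}[IRW depth, \citealp{RDL}]
Let $\nu$ be the uniform distribution on $S^{d-1}$. Then
$$\IRW(x;F_n)=\int D_u(u^\top x)\,d\nu(u),\qquad D_u(t)=\min\big(F_n\{y:u^\top y\le t\},\,F_n\{y:u^\top y\ge t\}\big).$$
\end{definition}

\begin{definition}[Simplicial depth, \citealp{Liu}]
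Let $h_x(y_1,\dots,y_{d+1})=\ind{x\in\conv(y_1,\dots,y_{d+1})}$. Then
$$\SD(x;F_n)=\binom{n}{d+1}^{-1}\sum_{i_1<\dots<i_{d+1}}h_x(X_{i_1},\dots,X_{i_{d+1}}).$$
\end{definition}
Simplices are closed and may be degenerate; we do not assume general position.

\section{Private Depth Functions}
Simplicial depth is a family of U-statistics indexed by $x$, and it is convenient to work at that level. Let $(h_q)_{q\in\cQ}$ be a finite family of symmetric kernels $\cX^k\to[0,1]$, with $2\le k\le n$, and let $U_q$ be the corresponding U-statistics. For signed measures on $\cX$, write
$$V_q(\mu_1\cdots\mu_k)=\int h_q\,d(\mu_1\times\dots\times\mu_k),$$
where a point $y$ used as a factor stands for the unit mass at $y$. Since $V_q$ is symmetric and multilinear, its argument can be treated as a polynomial in commuting variables. Comparing sampling with and without replacement gives
\begin{equation}\label{eq:uv}
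|U_q-V_q(F_n^k)|\le\tbinom k2/n .
\end{equation}

\begin{definition}
For $\Gamma\ge1$, the family is \emph{$\Gamma$-factorable} if the matrices
$$(q,y_1)\mapsto h_q(y_1,\dots,y_k)\qquad\text{and}\qquad(y_1,y_2)\mapsto h_q(y_1,\dots,y_k)$$
have factorization norm at most $\Gamma$, however the remaining variables are fixed.
\end{definition}

The following lemma is the only geometric input to our result on simplicial depth.

\begin{lem}\label{lem:geom}
Let $\kappa=1+\lceil\log_2N\rceil$. For every finite $\cQ\subset\re^d$, the simplicial depth kernels $(h_x)_{x\in\cQ}$ are $\Gamma$-factorable with $\Gamma=1+2^d(1+\kappa^d)$. For fixed $d$, the factorizations can be computed in polynomial time.
\end{lem}

If all vertices of the simplex but one were public, Lemma \ref{lem:geom} and Mechanism \ref{mech:fact} would solve the problem. The difficulty is that the factorization depends on those vertices, so the covariance of the noise would depend on the data. One could instead linearize $V_q$ at a private estimate $G$ of $F_n$. The remainder then has the factor $(F_n-G)^2$, but this does not make it quadratically small: the kernels are discontinuous, and $G$ may be far from $F_n$ in total variation.

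We therefore use two private estimates $G$ and $H$, together with Newton's divided difference identity
\begin{equation}\label{eq:secant}
F_n^k=G^k+(F_n-G)\sum_{i+j=k-1}G^iH^j+(F_n-G)(F_n-H)\sum_{i+j+l=k-2}F_n^iG^jH^l .
\end{equation}
Once $G$ and $H$ are released, the first term is public and the second is affine in $F_n$. To describe the third, define the sets of functions and symmetric bilinear forms
$$\cF=\{\pm h_q(\cdot,y_2,\dots,y_k)\},\qquad \cB=\{(\mu,\mu')\mapsto\pm V_q(\mu\,\mu'\,y_3\cdots y_k)\},$$
where $q\in\cQ$ and $y_i\in\cX$. Put $\norm{\mu}_\cF=\max_{f\in\cF}\int f\,d\mu$, so that
\begin{equation}\label{eq:slice}
|B(\mu,y)|\le\norm{\mu}_\cF\qquad(B\in\cB,\ y\in\cX).
\end{equation}
Under $V_q$, each summand of the third term is an average of numbers $B(F_n-G,F_n-H)$ with $B\in\cB$. We choose $H$ to make all of these numbers small.

\section{Algorithms for Private Depth Functions}
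The plan, ignoring logarithms, is as follows. Multiplicative weights gives $\norm{F_n-G}_\cF\lesssim m^{-1/2}$. The functions $y\mapsto B(F_n-G,y)$ then have size $m^{-1/2}$, so $m$ further rounds suffice to fit their integrals to accuracy $1/m$. These functions depend on the data, but by factorability each round can release one of them with unbiased noise of size $m^{-1/2}$. Choosing which one to release is cheap as long as $H$ stays close to $G$, and we enforce this by a public repair step.

For a probability measure $P$ on $\cX$ and a function $g$, let $P[g]$ be the probability measure proportional to $e^{g}\,dP$. With $\rho$ and $m$ as in \eqref{eq:rho}, set
$$T=\lceil m\rceil,\quad \ell=\log\frac{12n|\cQ|N^k}{\delta},\quad \alpha=\frac{3\ell}{\sqrt m},\quad b=\alpha+3\Gamma\sqrt{\frac{\ell}{m}},\quad \eta=\frac1b\sqrt{\frac{\ell}{T}}.$$
Given $G$, to \emph{repair} $P$ means the following: while some $f\in\cF$ has $\int f\,d(G-P)>2\alpha$, replace $P$ by $P[\alpha f]$ for the first such $f$.

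\begin{mech}\label{mech:secant}
If $m<1$, output zero for every $q$. Otherwise, proceed as follows.
\begin{enumerate}
\item Let $G_1$ be uniform on $\cX$. For $t=1,\dots,T$, select $f_t\in\cF$ by Mechanism \ref{mech:exp} with scores $\int f\,d(F_n-G_t)$, $\Delta=1/n$ and $\rho'=\rho/T$, and put $G_{t+1}=G_t[f_t/\sqrt T]$. Let $G=T^{-1}\sum_{t\le T}G_t$.
\item Let $H_1$ be the repaired uniform distribution. For $t=1,\dots,T$:
\begin{enumerate}
\item Select $B_t\in\cB$ by Mechanism \ref{mech:exp} with scores $B(F_n-G,F_n-H_t)$, $\Delta=10\alpha/n$ and $\rho'=\rho/T$.
\item Release $(B_t(F_n,y))_{y\in\cX}$ by Mechanism \ref{mech:fact} with $\rho'=\rho/T$. Subtract $B_t(G,y)$ and call the result $\widetilde\psi_t(y)$.
\item Obtain $H_{t+1}$ by repairing $H_t[\eta\widetilde\psi_t]$.
\end{enumerate}
Let $H=T^{-1}\sum_{t\le T}H_t$.
\item Let $A(q,y)=\sum_{i+j=k-1}V_q(y\,G^iH^j)$. Apply Mechanism \ref{mech:fact} to $A$ with $\rho'=\rho$, obtaining $(\widetilde a_q)_{q\in\cQ}$. Output
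$$\widetilde U_q=V_q(G^k)+\widetilde a_q-\int A(q,y)\,dG(y).$$
\end{enumerate}
\end{mech}
The matrix $A$ is a sum of $k$ convex combinations of matrices $(q,y_1)\mapsto h_q(y_1,\dots,y_k)$. In step 3 we use the resulting factorization, of norm at most $k\Gamma$.

\begin{theorem}\label{thm:general}
For a $\Gamma$-factorable family, Mechanism \ref{mech:secant} is $(\epsilon,\delta)$-differentially private. For every dataset, with probability at least $1-\delta$,
$$\max_{q\in\cQ}|\widetilde U_q-U_q|\le C_k\,\frac{\ell(\ell+\Gamma)\sqrt{\log(1/\delta)}}{n\epsilon},$$
where $C_k$ depends only on $k$. The expected running time is polynomial in $n$, $|\cQ|$, $N^k$ and the size of the given factorizations.
\end{theorem}

Combining this with Lemma \ref{lem:geom} gives our main result.

\begin{theorem}\label{thm:sd}
For every $d\ge1$ and every $\cX$, there is an $(\epsilon,\delta)$-differentially private mechanism that outputs a function $\widetilde{\SD}\colon\re^d\to\re$ such that, for every $\mathbb{X}_n\in\cX^n$, with probability at least $1-\delta$,
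$$\sup_{x\in\re^d}|\widetilde{\SD}(x)-\SD(x;F_n)|\le\frac{C\,L^{d+3/2}}{n\epsilon}.$$
For fixed $d$, the function can be constructed and evaluated in expected time polynomial in $n$ and $N$.
\end{theorem}

IRW depth is easier, because its directions do not depend on the data.

\begin{mech}\label{mech:irw}
Draw $M=n^2$ independent directions from $\nu$. For each direction $u$, the values $u^\top y$, $y\in\cX$, cut the line into at most $2N+1$ points and open intervals. The function $D_u$ is constant on each piece and zero on the first. List its successive increments, and release their sum over each dyadic block of indices with independent $\mathcal N(0,32M(\kappa+1)/m^2)$ noise. Estimate $D_u(t)$ by adding the at most $\kappa+1$ blocks that make up the corresponding initial segment. Let $\widetilde{\IRW}(x)$ be the average of the $M$ estimates of $D_u(u^\top x)$.
\end{mech}

\begin{theorem}\label{thm:irw}
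Mechanism \ref{mech:irw} is $(\epsilon,\delta)$-differentially private. For every dataset, with probability at least $1-\delta$,
$$\sup_{x\in\re^d}|\widetilde{\IRW}(x)-\IRW(x;F_n)|\le\frac{C\,L^2}{n\epsilon}.$$
\end{theorem}

\begin{remark}
Up to the logarithms, neither rate can be improved even at one point. Let $n\epsilon\ge1$ and $\delta\le\epsilon/10$, and take distinct $x,y\in\cX$. If all observations equal $y$, both depths vanish at $x$. Moving $r=\lfloor1/\epsilon\rfloor$ observations to $x$ makes both at least $r/n$. By \eqref{eq:tv}, on one of these datasets the error is at least $1/(4n\epsilon)$ with probability at least $1/5$.
\end{remark}

For worst case data some dependence on $N$ is unavoidable when $\delta$ is small. When $d=1$, a uniformly accurate depth function locates a point between the extreme observations, which cannot be done privately on an infinite domain \citep{BNSV}. For continuous samples, however, the finite set is no restriction.

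\begin{cor}\label{cor:cont}
Fix $a,p>0$, let $\delta_n=n^{-a}$, and let $\mathrm D$ be $\SD$ or $\IRW$. There is an $(\epsilon_n,\delta_n)$-differentially private mechanism on $(\re^d)^n$ with the following property. If the observations are i.i.d.\ from a distribution $F$ with bounded density and finite $p$th moment, then
$$\sup_{x\in\re^d}|\widetilde{\mathrm D}(x)-\mathrm D(x;F_n)|=O_p\!\left(\frac{\log^{d+3/2}n}{n\epsilon_n}\right).$$
\end{cor}

In particular, if $\epsilon_n\ge n^{-1/2+r}$ for some $r>0$, then $\sqrt n\,(\widetilde{\mathrm D}-\mathrm D(\cdot;F))$ is within $o_p(1)$ of the non-private depth process in the supremum norm. This is the threshold that \citet{RC} obtained for one fixed point. Moreover, once $\widetilde{\mathrm D}$ is public, every participant can compute their own depth to the same accuracy, at no further cost.

\section{Private Halfspace Depth}
The global sensitivity of halfspace depth is $1/n$, against $(d+1)/n$ for simplicial depth. As a function, it is nevertheless much harder to release.

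\begin{theorem}\label{thm:hd}
There are absolute constants $c,C>0$ with the following property. If $n\epsilon\ge C$ and $\delta\le\epsilon/10$, there is a set $\cX\subset\re^2$ of at most $n\epsilon$ points such that every $(\epsilon,\delta)$-differentially private mechanism satisfies, for some $\mathbb{X}_n\in\cX^n$,
$$\Pr\Big(\sup_{x\in\re^2}|\widetilde{\HD}(x)-\HD(x;F_n)|\ge c\,(n\epsilon)^{-3/4}\Big)\ge\frac14 .$$
\end{theorem}

For sets of this size the exponent is sharp. The mechanism of \citet{MN} gives all halfplane counts with error $N^{1/4}/\epsilon$ up to logarithmic factors, and depth is a minimum of such counts divided by $n$. Embedding the plane in $\re^d$ shows that Theorem \ref{thm:sd} has no analogue for halfspace depth in any dimension $d\ge2$.

Theorem \ref{thm:hd} does not follow from the lower bound for halfplane counts, because depth reveals only the count of a minimizing halfplane, and the minimizer moves with the data. We place public points on the two coordinate axes, with arithmetically chosen multiplicities, so that the minimizer at each of about $n\epsilon$ query points is known in advance. The rest is a reconstruction argument in the tradition of \citet{DN} and \citet{MN}, with a Fourier estimate of the kind used in discrepancy theory \citep{Mat}.

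\section{Concluding Remarks}
We have shown that the simplicial and IRW depth functions can be published in full with nearly the accuracy of a single private value, and that the halfspace depth function cannot. Global sensitivity is therefore not enough to decide which depth suits a private analysis.

Our results concern rates. The mechanism for simplicial depth works with $N^{O(d^2)}$ kernels and its constants are large, so a practical version remains to be found. We have not determined the correct power of the logarithm, nor whether the rate can be attained with $\delta=0$.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
We use three kinds of matrices with $N$ columns. A product of a row indicator and a column indicator has factorization norm at most $1$. So does an equality matrix $\ind{f(s)=g(t)}$, by assigning orthonormal vectors to the values. A threshold matrix $\ind{f(s)>g(t)}$ has norm at most $\kappa$. Indeed, after sorting the columns by $g$, each row is a disjoint union of at most $\kappa$ dyadic blocks, and each column lies in $\kappa$ blocks.

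Write $\hat y=(y,1)\in\re^{d+1}$. Then $x\in\conv(y_1,\dots,y_{d+1})$ if and only if $0\in\conv(-\hat x,\hat y_1,\dots,\hat y_{d+1})$. Both matrices in the definition of factorability therefore have the form
$$M(s,t)=\ind{0\in\conv(s,t,-v_1,\dots,-v_d)},$$
where $v_1,\dots,v_d\in\re^{d+1}$ are fixed and $t$ takes $N$ values. If $0\in\conv(v_1,\dots,v_d)$, then $M\equiv1$. Otherwise, the convex cone $\mathcal C$ generated by the $v_j$ is pointed, and $M(s,t)=1$ exactly when the segment $[s,t]$ meets $\mathcal C$.

Triangulate $\mathcal C$ using its generators. This partitions it into at most $2^d$ sets
$$S=\Big\{\sum_{j\in J}\lambda_jv_j:\ \lambda_j>0\Big\},$$
with $(v_j)_{j\in J}$ linearly independent; $J=\emptyset$ gives $\{0\}$. Write $\mathcal C=\{z:\phi_i(z)\ge0\text{ for all }i\}$ with finitely many linear forms $\phi_i$. On a given $S$, each $\phi_i$ is either identically zero or strictly positive. Say that $s$ \emph{sees} $S$ if $\phi_i(s)<0$ for some $\phi_i$ that vanishes on $S$. We claim that
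\begin{equation}\label{eq:entry}
M(s,t)=\ind{s\in\mathcal C}+\sum_S\ind{s\text{ sees }S}\,\ind{[s,t]\cap S\ne\emptyset}.
\end{equation}
A point of $\mathcal C$ sees no $S$, so suppose that $s\notin\mathcal C$, and let $z\in[s,t]\cap S$. If $s$ sees $S$, then some $\phi_i$ is negative on $[s,z)$, and $z$ is the first point of the segment in $\mathcal C$. If not, then $z+\theta(s-z)\in\mathcal C$ for small $\theta>0$, and $z$ is not the first point. A segment that meets the closed set $\mathcal C$ has a first point in it, and that point lies in exactly one $S$. This proves \eqref{eq:entry}.

Now fix $S$, and write each vector as $z=z^\perp+\sum_{j\in J}c_j(z)v_j$ with $z^\perp$ orthogonal to $S$. If $s$ sees $S$, then $s^\perp\ne0$. When $t^\perp=0$, the segment meets $S$ if and only if $t\in S$. When $t^\perp\ne0$, it can meet the span of $S$ only at a positive multiple of $s/\norm{s^\perp}+t/\norm{t^\perp}$. It then meets $S$ if and only if
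$$\frac{s^\perp}{\norm{s^\perp}}=-\frac{t^\perp}{\norm{t^\perp}}\qquad\text{and}\qquad\frac{c_j(s)}{\norm{s^\perp}}>-\frac{c_j(t)}{\norm{t^\perp}}\quad\text{for all }j\in J.$$
This is the entrywise product of an equality matrix and at most $d$ threshold matrices. Each summand in \eqref{eq:entry} thus has norm at most $1+\kappa^d$. All of these factorizations are explicit, and their dimension is at most $CN^{d+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The claim is trivial when $m<1$. Assume that $m\ge1$, so that $m\le T\le\min(2m,n)$, and write $F=F_n$. By Hoeffding's lemma, for probability measures $P^*$ and $P$ with $P$ of full support,
\begin{equation}\label{eq:kl}
\KL(P^*\|P[g])-\KL(P^*\|P)=\log\int e^g\,dP-\int g\,dP^*\le-\int g\,d(P^*-P)+\tfrac12\norm{g}_\infty^2 .
\end{equation}

\emph{The first estimate.} Sum \eqref{eq:kl} with $P^*=F$ over the rounds of step 1. Since $\KL(F\|G_1)\le\log N$,
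$$\frac1T\sum_t\int f_t\,d(F-G_t)\le\frac{\log N+1/2}{\sqrt T}\le\frac{\ell}{\sqrt m}.$$
Since $\log(3T|\cF|/\delta)\le\ell$, with probability at least $1-\delta/3$ every selected score is within $\ell\sqrt{2T}/m\le2\ell/\sqrt m$ of its maximum $\norm{F-G_t}_\cF$. By convexity, we then have
\begin{equation}\label{eq:good}
\norm{F-G}_\cF\le\alpha .
\end{equation}

\emph{Repairs.} Suppose that $\norm{P^*-G}_\cF\le\alpha$. The function $f$ used in a repair step satisfies $\int f\,d(P^*-P)>\alpha$. By \eqref{eq:kl}, the step lowers $\KL(P^*\|P)$ by at least $\alpha^2/2$. Taking $P^*=G$ shows that repairs terminate, so that
\begin{equation}\label{eq:near}
\norm{H_t-G}_\cF\le2\alpha
\end{equation}
always holds. Taking $P^*=F$ shows that, under \eqref{eq:good}, repairs never increase $\KL(F\|\cdot)$.

An update by $g$ raises $\KL(G\|\cdot)$ by at most $2\norm g_\infty$. The total number of repair steps is therefore at most $2\alpha^{-2}(\log N+2\eta\sum_t\norm{\widetilde\psi_t}_\infty)$. Here $\alpha^{-2}\le m$, and each $\eta\widetilde\psi_t(y)$ is conditionally Gaussian with mean and standard deviation bounded by $1$. The claim on running time follows.

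\emph{Privacy.} Fix adjacent datasets with empirical measures $F$ and $F'$. Step 1 has cost $\rho$. Condition on a value of $G$ satisfying \eqref{eq:good}. Each $H_t$ is a function of $G$ and the earlier outputs of step 2. By \eqref{eq:near}, $\norm{F'-H_t}_\cF\le1/n+3\alpha\le4\alpha$. The scores in step 2(a) differ between the two datasets by
$$|B(F'-F,F'-H_t)+B(F-G,F'-F)|\le\frac2n(4\alpha+\alpha)=\frac{10\alpha}{n},$$
where we used \eqref{eq:slice}. For this pair and this $G$, steps 2 and 3 thus have total cost $3\rho$.

Let $p(G)$ and $p'(G)$ be the conditional probabilities of an output event under the two datasets, and put $w=\min(1,e^{\epsilon/2}p')$. We have shown that $p(G)\le w(G)+\delta/3$ under \eqref{eq:good}. Let $\E$ and $\E'$ denote expectation over $G$ under the two datasets. Since \eqref{eq:good} fails with probability at most $\delta/3$ under the first, and $0\le w\le1$,
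$$\E\,p(G)\le\E\,w(G)+\frac{2\delta}3\le e^{\epsilon/2}\,\E'w(G)+\delta\le e^{\epsilon}\,\E'p'(G)+\delta .$$

\emph{The second estimate.} Condition on a value of $G$ satisfying \eqref{eq:good}. Write $\widetilde\psi_t=\psi_t+\xi_t$, where $\psi_t(y)=B_t(F-G,y)$. By \eqref{eq:slice}, $\norm{\psi_t}_\infty\le\alpha$. Given the past and $B_t$, the vector $\xi_t$ is centered Gaussian, and its coordinates have standard deviation at most $\Gamma\sqrt{2T}/m\le2\Gamma/\sqrt m$. Hence $\int\xi_t\,d(F-H_t)$ is conditionally centered Gaussian with standard deviation at most $4\Gamma/\sqrt m$. Each of the following statements fails with probability at most $\delta/6$:
\begin{align}
&\norm{\widetilde\psi_t}_\infty\le b\quad\text{for all }t,\label{eq:e1}\\
&\max_{B\in\cB}B(F-G,F-H_t)\le\int\psi_t\,d(F-H_t)+\frac{60\ell^2}{m}\quad\text{for all }t,\label{eq:e2}\\
&-\frac1T\sum_t\int\xi_t\,d(F-H_t)\le\frac{6\Gamma\sqrt\ell}{m}.\label{eq:e3}
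\end{align}
The first is a union bound over $TN$ Gaussian tails, each at most $2e^{-\ell}$. The second is the guarantee of Mechanism \ref{mech:exp}, because $\log(6T|\cB|/\delta)\le\ell$ and $10\alpha\ell\sqrt{2T}/m\le60\ell^2/m$. The third holds because the sum is a martingale that is sub-Gaussian with variance proxy $16\Gamma^2T/m$.

Sum \eqref{eq:kl} with $P^*=F$ over step 2, recalling that repairs do not increase the divergence. By \eqref{eq:e1},
$$\frac1T\sum_t\int\widetilde\psi_t\,d(F-H_t)\le\frac{\log N}{\eta T}+\frac{\eta b^2}{2}\le2b\sqrt{\frac{\ell}{m}}=\frac{6(\ell^{3/2}+\Gamma\ell)}{m}.$$
The map $H\mapsto B(F-G,F-H)$ is affine, and $\cB=-\cB$. Averaging \eqref{eq:e2} and using \eqref{eq:e3} therefore gives
\begin{equation}\label{eq:rem}
\max_{B\in\cB}|B(F-G,F-H)|\le\frac{66\,\ell(\ell+\Gamma)}{m}.
\end{equation}

\emph{The output.} Apply $V_q$ to \eqref{eq:secant}. The first two terms give $\widetilde U_q$ without the noise of step 3. The third is a sum of $\binom k2$ averages of numbers bounded by \eqref{eq:rem}. The noise of step 3 has standard deviation at most $\sqrt2k\Gamma/m$, so it is at most $2k\Gamma\sqrt\ell/m$ in absolute value for all $q$, except with probability $2|\cQ|e^{-\ell}\le\delta/6$. The failure probabilities sum to at most $\delta$. Finally, use \eqref{eq:uv} and the definition of $m$.
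\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sd}]
The convex hull of $d+1$ points is an intersection of at most $C$ closed halfspaces. Collect the bounding hyperplanes over all tuples in $\cX^{d+1}$. Their arrangement has at most $CN^{d(d+1)}$ relatively open faces, and the kernel $h_x$ is the same for all $x$ in a face. Let $\cQ$ contain one point of each face. This set is public, and for fixed $d$ it can be computed in polynomial time. Apply Theorem \ref{thm:general} with $k=d+1$, and put $\widetilde{\SD}(x)=\widetilde U_q$ for the point $q$ in the face of $x$. We have $\ell\le CL$, and $\Gamma\le CL^d$ by Lemma \ref{lem:geom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irw}]
Fix $u$, and let $P(t)$ and $Q(t)$ be the two masses in the definition of $D_u(t)$. Suppose that one projected observation moves from $t_0$ to $t_1$, where by symmetry $t_0\le t_1$. The change in $D_u$ is bounded by $1/n$ and vanishes outside $[t_0,t_1]$. On $(t_0,t_1)$ it equals
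$$\min(P-Q-1/n,\,1/n)-\min(P-Q,\,0).$$
This is a nondecreasing function of $P-Q$, and hence of $t$. The change thus has total variation at most $8/n$. Each of the at most $\kappa+1$ levels of block sums changes by at most $8/n$ in Euclidean norm. Over all directions, the squared sensitivity is at most $64M(\kappa+1)/n^2$, so the mechanism has cost $\rho$.

Given the directions, the hyperplanes $\{x:u^\top x=u^\top y\}$, $y\in\cX$, form an arrangement with at most $C(MN)^d$ faces. On each face, the noise in $\widetilde{\IRW}$ is a single centered Gaussian variable with variance at most $32(\kappa+1)^2/m^2$. With probability at least $1-\delta/2$, all of these are bounded by $CL^{3/2}/m\le CL^2/(n\epsilon)$.

The same count shows that the $[0,1]$-valued functions $u\mapsto D_u(u^\top x)$, $x\in\re^d$, have at most $C(MN)^d$ distinct restrictions to any $M$ directions. Symmetrization, the maximal inequality for finitely many Rademacher averages, and the bounded differences inequality now bound the error from sampling the directions. It is at most $C\sqrt{L/M}=C\sqrt L/n$, uniformly in $x$, with probability at least $1-\delta/2$.
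\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
Let $R=n^{2/p}$ and $\tau=n^{-K}$, where $K=K(d,p)$ is large. Let $\cX$ be a grid of polynomial size that comes within $\tau$ of every point of the ball of radius $R$. Replace each observation by a nearest point of $\cX$, obtaining $F_n'$, and apply Theorem \ref{thm:sd} or \ref{thm:irw}. Rounding preserves adjacency, and $L=O(\log n)$. It remains to bound the effect of rounding.

By Markov's inequality, all observations lie in the ball with probability tending to one. Put $r=n^{-d-2}R^{1-d}$. Since the density is bounded, a given observation lies in the ball and within $r$ of the affine hull of at most $d$ given others with probability $O(rR^{d-1})$. By a union bound, with probability tending to one, any $d+1$ observations span a simplex of volume at least $r^d/d!$. A slab of width $2\tau$ meets the ball in volume at most $C\tau R^{d-1}$, which is smaller when $K$ is large. So no such slab contains more than $d$ observations, and $F_n$ and $F_n'$ differ by at most $jd/n$ on any intersection of $j$ closed halfspaces.

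Taking $j=1$ settles IRW depth. For simplicial depth, the set $\{y:h_x(y,y_2,\dots,y_{d+1})=1\}$ is either $\re^d$ or the cone with apex $x$ generated by the vectors $x-y_i$. In both cases it is an intersection of at most $C$ closed halfspaces. Replacing one factor at a time gives $|V_x(F_n^{d+1})-V_x((F_n')^{d+1})|\le C/n$ for all $x$, and \eqref{eq:uv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hd}]
The notation of this proof is separate from that of Section 5. Put
$$R=\lfloor\sqrt{n\epsilon/60}\rfloor,\qquad r=\lfloor1/\epsilon\rfloor,\qquad\beta=\lceil R^{7/12}\rceil,\qquad\Lambda=\{R+1,\dots,2R\}^2 .$$
We may assume that $R$ is large.

\emph{The datasets.} Define
$$g(s)=0\quad(s\le1),\qquad g(s)=\min\big(\lceil s\rceil^2,\ \lceil s^2\rceil+\beta\big)\quad(s>1).$$
This function is integer valued, nondecreasing and left continuous. For each jump location $s<4R$, place points at $(1/s,0)$ and $(0,1/s)$, each with multiplicity equal to the size of the jump. There are $2g(4R)=32R^2$ such points.

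For $j=1,\dots,R$, draw $u_j$ uniformly from the arc $\{u\in[0,\infty)^2:\norm u=2\}$ and $\theta_j$ uniformly from $(0,1)$. Draw fair bits $\sigma_{jl}$ for $0\le l<12R$. All draws are independent. Add the $12R^2$ points $u_j/(l+1+\theta_j-\sigma_{jl})$.

The number of all these points in the open halfplane $\{y:w^\top y>1\}$ is
$$T_\sigma(w)=\sum_{i=1}^2g(\min(w_i,4R))+\sum_{j=1}^RT_j(w),\qquad T_j(w)=\sum_l\ind{u_j^\top w>l+1+\theta_j-\sigma_{jl}}.$$
It is affine in $\sigma$, and the coefficient of $\sigma_{jl}$ is the indicator of the strip
$$S_{jl}=\{w:l+\theta_j<u_j^\top w\le l+1+\theta_j\}.$$
The dataset consists of $r$ copies of each of the $44R^2$ points, with all remaining observations at the origin. There are at least $16R^2r$ of the latter. For fixed $(u_j,\theta_j)_j$, the possible locations form a set $\cX$ of at most $60R^2\le n\epsilon$ points.

\emph{Fluctuations.} Let $W=[-12R,4R]^2$ and $\varphi(t)=(t_++(t-1)_+)/2$. For $w\in W$ we have $u_j^\top w\le12R$. Given the $u_j$, the variables $T_j(w)$ are therefore independent, have means $\varphi(u_j^\top w)$, and lie in intervals of length $3$. Apply Hoeffding's inequality on a grid of mesh $1/R$ in $W$. Both $\sum_jT_j$ and its mean are nondecreasing in each coordinate, and the mean varies by at most $4$ on a grid cell. It follows that the event
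$$\mathcal E=\Big\{\sup_{w\in W}\Big|\sum_jT_j(w)-\sum_j\varphi(u_j^\top w)\Big|\le\omega\Big\},\qquad\omega=C\sqrt{R\log R},$$
has probability $1-o(1)$.

Put $v=\sum_ju_j$ and $\Psi(w)=g(w_1)+g(w_2)+v^\top w$. We have $\varphi(t)\ge t-1/2$, with equality for $t\ge1$. On $\mathcal E$, this gives
\begin{equation}\label{eq:fluct}
T_\sigma(w)\ge\Psi(w)-\tfrac R2-\omega\quad(w\in W),\qquad\big|T_\sigma(a)-\Psi(a)+\tfrac R2\big|\le\omega\quad(a\in\Lambda).
\end{equation}

\emph{Fixing the minimizer.} For $a\in\Lambda$ let $p_a=2a+v$, whose coordinates lie in $[2R,6R]$. Call $a$ \emph{good} if no nonzero $z\in\mathbb Z^2$ has both $\norm z\le2\sqrt\beta$ and $|p_a^\top z|\le7\beta$. Fix such a candidate $z$ with $\norm z_\infty=h$. A unit step of $a$ in a suitable coordinate changes $p_a^\top z$ by $2h$, so $z$ excludes at most $R(1+7\beta/h)\le8R\beta/h$ points. There are $8h$ integer vectors with $\norm z_\infty=h$. Hence at most $128R\beta^{3/2}=O(R^{15/8})$ points of $\Lambda$ are not good.

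We claim that, for good $a$,
\begin{equation}\label{eq:gap}
\Psi(w)\ge\Psi(a)+\beta\qquad\text{whenever }w\ne a\text{ and }p_a^\top(w-a)\ge0 .
\end{equation}
Since $g(a_i)=a_i^2$,
$$\Psi(w)-\Psi(a)=\sum_{i=1}^2\big[g(w_i)-w_i^2+(w_i-a_i)^2\big]+p_a^\top(w-a).$$
If $w_i\le1$, the bracket is at least $a_i(a_i-2)\ge\beta$. If $w_i>1$, then $g(w_i)\ge w_i^2$. So if \eqref{eq:gap} fails, then $w_1,w_2>1$ and each of
$$\sum_i\big(g(w_i)-w_i^2\big),\qquad\norm{w-a}^2,\qquad p_a^\top(w-a)$$
lies in $[0,\beta)$. The first bound forces $g(w_i)=\lceil w_i\rceil^2$, and the second gives $w_i\ge R/2$. Together they yield $\sum_i(\lceil w_i\rceil-w_i)<\beta/R$. The integer vector $z=(\lceil w_1\rceil,\lceil w_2\rceil)-a$ thus satisfies $\norm z\le2\sqrt\beta$ and $0\le p_a^\top z\le7\beta$. As $a$ is good, $z=0$, so $w\le a$ in both coordinates. Now $p_a^\top(w-a)\ge0$ forces $w=a$, a contradiction. This proves \eqref{eq:gap}.

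Let $x_a=p_a/(p_a^\top a)$, so that $w^\top x_a\ge1$ means $p_a^\top(w-a)\ge0$. Note that $T_\sigma(a)\le8R^2+6R^2$. If some $w_i>4R$, then $T_\sigma(w)\ge16R^2$. Otherwise, $w^\top x_a\ge1$ implies $w\in W$. Since $\beta>2\omega$, \eqref{eq:fluct} and \eqref{eq:gap} show that on $\mathcal E$, for good $a$,
\begin{equation}\label{eq:min}
\min\{T_\sigma(w):w^\top x_a\ge1\}=T_\sigma(a).
\end{equation}

\emph{From counts to depth.} On $\mathcal E$, for good $a$ and all sufficiently small $\tau>0$,
\begin{equation}\label{eq:depth}
\HD\big((1+\tau)x_a;F_n\big)=\frac rn\,T_\sigma(a).
\end{equation}
The halfplane $\{y:a^\top y\ge1+\tau\}$ gives the upper bound. For the lower bound, a halfplane containing the origin holds at least $16R^2r$ observations, and every other closed halfplane has the form $\{y:w^\top y\ge1\}$. Suppose that the lower bound fails along a sequence $\tau\downarrow0$. Along a subsequence, the offending halfplanes contain the same set $Y$ of data locations. The supremum of $w^\top x_a$ over the polyhedron
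$$\{w:w^\top y\le1\text{ for all data locations }y\notin Y\}$$
is then at least $1$. It is attained or infinite, so some $w$ in the polyhedron has $w^\top x_a\ge1$. This $w$ has $T_\sigma(w)<T_\sigma(a)$, contradicting \eqref{eq:min}.

\emph{Many strips are far from linearly dependent.} Let $A_j$ be the matrix whose $12R$ columns are the indicators of $S_{jl}\cap\Lambda$. These sets partition $\Lambda$. Some coordinate of $u_j$ exceeds $1$, so each set has at most $R$ points, and $\norm{A_j}_{\rm op}^2\le R$. For $f\in\re^\Lambda$, put $\hat f(\xi)=\sum_af(a)e^{-\mathrm i\xi^\top a}$. Averaging over $\theta_j$ and using Plancherel's theorem,
$$\E\big[\norm{A_j^\top f}^2\,\big|\,u_j\big]=\int_\re\Big|\sum_af(a)\ind{t<u_j^\top a\le t+1}\Big|^2dt=\frac1{2\pi}\int_\re|\hat f(\lambda u_j)|^2\,\frac{\sin^2(\lambda/2)}{(\lambda/2)^2}\,d\lambda .$$
The last factor is bounded below for $0\le\lambda\le\sqrt2\pi$. As $u_j$ varies, the corresponding points $\lambda u_j$ cover $[0,2\pi]^2$. Polar coordinates and Parseval's identity give
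\begin{equation}\label{eq:frame}
\E\norm{A_j^\top f}^2\ge c_1\norm f^2
\end{equation}
for an absolute constant $c_1>0$.

Go through the columns of $A_1,\dots,A_R$ in order. Keep a column if its distance from the span of those already kept is at least $s=\sqrt{c_1R/24}$. Let $K_j$ be the number kept from $A_j$, and let $K=\sum_jK_j\le R^2$. Let $P_j$ project onto the orthogonal complement of the columns kept before $A_j$. Every column of $P_{j+1}A_j$ has norm at most $s$, and $P_j-P_{j+1}$ is a projection of rank $K_j$. In the Frobenius norm, therefore,
$$\norm{P_jA_j}_{\rm F}^2\le12Rs^2+RK_j=c_1R^2/2+RK_j .$$
Since $P_j$ is independent of $A_j$, \eqref{eq:frame} gives $\E\norm{P_jA_j}_{\rm F}^2\ge c_1(R^2-\E K)$. Averaging over $j$ yields $(1+c_1)\E K\ge c_1R^2/2$. Hence $\Pr(K\ge c_2R^2)\ge c_2$ for an absolute constant $c_2>0$.

The choice of columns does not depend on the bits. We can therefore fix $(u_j,\theta_j)_j$ and the bits of the discarded columns so that $K\ge c_2R^2$ and $\mathcal E$ has conditional probability $1-o(1)$. This fixes $\cX$. Let $\sigma\in\{0,1\}^K$ now denote the remaining bits, which are uniform, and let $A$ be the matrix of kept columns. Then $(T_\sigma(a))_{a\in\Lambda}=t_0+A\sigma$ for a known vector $t_0$. There are finitely many pairs $(\sigma,a)$, so one $\tau$ serves for all of them in \eqref{eq:depth}.

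\emph{Reconstruction.} Let $\gamma>0$ be a small absolute constant. Suppose that a private mechanism has uniform error at most $\gamma r\sqrt R/n$ with probability at least $3/4$ on every dataset. Estimate $T_\sigma(a)$ by $\hat t_a=(n/r)\widetilde{\HD}((1+\tau)x_a)$ if $a$ is good, and by $\hat t_a=\Psi(a)-R/2$ otherwise. By \eqref{eq:fluct} and \eqref{eq:depth}, with probability at least $3/4-o(1)$,
\begin{equation}\label{eq:list}
\norm{\hat t-t_0-A\sigma}^2\le\gamma^2R^3+O(R^{15/8}\omega^2)\le2\gamma^2R^3 .
\end{equation}

In the Gram--Schmidt basis of the kept columns, the $i$th coordinate of $A\sigma$ depends only on $\sigma_i,\dots,\sigma_K$, and flipping $\sigma_i$ changes it by at least $s$. At most one of its two values is closer than $s/2$ to any given target. Summing over $\sigma_1$, then $\sigma_2$, and so on, we get for every vector $t$
$$\sum_{\sigma\in\{0,1\}^K}\exp\big(-20\norm{t-A\sigma}^2/s^2\big)\le(1+e^{-5})^K .$$
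Given $\hat t$, the number of $\sigma$ satisfying \eqref{eq:list} is thus at most $\exp(960\gamma^2R^2/c_1)(1+e^{-5})^K$. This is at most $2^{K/20}$ when $\gamma$ is small. Conditioning on whether \eqref{eq:list} holds, the entropy in bits satisfies
$$\mathrm H(\sigma\mid\hat t)\le1+K/20+(1/4+o(1))K=(3/10+o(1))K .$$

On the other hand, flipping one bit changes $r$ observations. By \eqref{eq:tv}, any guess of $\sigma_i$ from $\hat t$ and the other bits $\sigma_{-i}$ is wrong with probability at least $1/5$. The binary entropy of $p$ is at least $2\min(p,1-p)$, so
$$\mathrm H(\sigma\mid\hat t)\ge\sum_i\mathrm H(\sigma_i\mid\hat t,\sigma_{-i})\ge2K/5 .$$
This is a contradiction for large $R$. Since $\gamma r\sqrt R/n\ge c(n\epsilon)^{-3/4}$, the theorem follows.
\end{proof}

\end{document}
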